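# Minimax Estimation of a Normal Mean with a Singular Wishart Matrix: The Threshold p < n(n−1)

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $x\sim N_p(\theta,\Sigma)$, $p\ge3$, and let $W$ be an independent Wishart matrix with $n$ degrees of freedom and parameter $\Sigma$. The loss is quadratic with known matrix $Q$, and all that is known about $\Sigma$ is a positive lower bound for the characteristic roots of $Q\Sigma$. For $n>p$, Gleser obtained minimax estimators which move $x$ along $Q^{-1}W^{-1}x$. We extend his family, including its James–Stein members, to all $n$ by means of the Moore–Penrose inverse, and keep his monotonicity condition. The extended family contains a minimax estimator other than $x$ if and only if $n\neq p$ and $p<n(n-1)$. We also give an explicit minimax range for the shrinkage constant. It is asymptotically best possible when $n\to\infty$, $p\ge 5n$ and $p=o(n^2)$.

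AMS subject classification: Primary 62C20; secondary 62H12, 62H10.

Key words and phrases: Minimax estimator, quadratic loss, unknown covariance matrix, singular Wishart distribution, Moore–Penrose inverse.

## 1. INTRODUCTION

Suppose that we observe independent

$$x\sim N(\theta,\Sigma),\qquad W\sim\mathcal W_p(n,\Sigma),\qquad p\ge3,\ n\ge1,$$

and estimate $\theta$ under the loss $(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma)$, with $Q$ known and positive definite. As in Gleser [7], $\theta$ is arbitrary and $\Sigma$ ranges over all positive definite matrices with

$$ch_p(Q\Sigma)\ge K. \tag{1}$$

Here $ch_p$ is the smallest characteristic root and $K>0$ is known. An estimator is minimax exactly when its risk never exceeds 1, the risk of $x$.

For $n>p$, Gleser studied $x-r(u)Q^{-1}W^{-1}x/u$, where $u=x'W^{-1}x$. His proof gives minimaxity when $r$ is nondecreasing and $0\le r\le 2(p-2)(n-p)K/(n-1)$. Berger, Bock, Brown, Casella and Gleser [1], Berger and Haff [2], and Gleser [8, 9] later dispensed with (1), but also worked with invertible $W$. For $p>n$ and known $Q$, Wang, Tong, Cao and Miao [14] obtained asymptotic improvements on $x$.

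Finite-sample domination with singular $W$ was proved by Chételat and Wells [4] (see also [6]) for the invariant loss, in which $\Sigma^{-1}$ replaces $Q$. They substitute the Moore–Penrose inverse $W^+$ for $W^{-1}$ and shrink along $WW^+x$. In their problem $n\ge3$ suffices, however large $p$ is.

We determine how far the same substitution carries Gleser's theorem. Put $W^-=Q^{1/2}(Q^{1/2}WQ^{1/2})^+Q^{1/2}$, which is $W^{-1}$ when $n\ge p$ and $W^+$ when $Q=I$. Consider

$$\delta_r(x,W)=x-\frac{r(u)}{u}\,Q^{-1}W^-x,\qquad u=x'W^-x, \tag{2}$$

where

$$r:(0,\infty)\to[0,\infty)\ \text{ is nondecreasing and not identically zero.} \tag{3}$$

As in [1, 8], constant $r$ is allowed.

THEOREM 1. *Let $p\ge3$. Some estimator satisfying (2) and (3) is minimax under (1) if and only if*

$$n\ne p\quad\text{and}\quad p<n(n-1).$$

For $p=1000$, for example, the family first contains a minimax estimator at $n=33$, whereas [7] requires $n\ge1001$. The next result specifies the estimators.

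THEOREM 2. *Let $n<p<n(n-1)$. Put $c=\min\{(n-1)/p,\,1/5\}$ if $n\ge6$, and $c=1.02/n$ if $n=3,4,5$. Let*

$$\rho_0=\frac{2(nc-1)(p-n)(p-n+1)}{n(1-c)(p-1)}>0 .$$

(i) *If $r\equiv\rho$ with $0<\rho\le\rho_0K$, then $\delta_r$ is minimax under (1). If $\rho<\rho_0K$, its risk is strictly below that of $x$ at every parameter point.*

(ii) *Every estimator satisfying (2) and (3) which is minimax under (1) has $\sup r\le 2(n-2)(p-n)K/(p-1)$.*

When $n\ge6$ and $p\ge5(n-1)$, the constant simplifies to $\rho_0=2(n-1-p/n)(p-n)/(p-1)$. The ratio of the bounds in (i) and (ii) then tends to 1 if $n\to\infty$ and $p=o(n^2)$.

The proof in [7] removes $\Sigma$ from the linear term of the risk by a change of variables. This fails for $W^+$, which is not equivariant under general linear maps. Cook and Forzani [5] found moments of $W^+$ for scalar $\Sigma$. For general $\Sigma$ there are bounds [11] and limits in proportional dimension [3], but these do not locate a finite-sample threshold. Section 2 instead expresses the linear term by an exact one-dimensional integral. Theorem 2 is proved in Section 3, and the proof of Theorem 1 is completed in Section 4.

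## 2. A CANONICAL FORM FOR THE RISK

After multiplying the data by $Q^{1/2}$ and rotating, we may take $Q=I$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with all $\sigma_i\ge K$. Let

$$\Delta(\theta,\Sigma)=E|\delta_r-\theta|^2-E|x-\theta|^2,\qquad y=\Sigma^{-1/2}x,\qquad g=W^+x/u .$$

For $y\neq0$ define

$$F(y)=\tfrac12E_W\log u,\qquad C(y)=E_W|g|^2 .$$

Note that $F(\lambda y)=F(y)+\log\lambda$ and $\Sigma^{1/2}g=\nabla_y\frac12\log u$. Throughout, $\nabla^2$ is the Laplacian in $y$, and $\xi\sim N(0,I_p)$ is independent of everything else.

LEMMA 1. *Fix $\Sigma$, and suppose that $r$ satisfies (3) and that $\Delta(\theta,\Sigma)\le0$ for all $\theta$. Then $\rho=\sup r$ is finite, $n\ge3$, and $C$ is finite almost everywhere. If $F$ is smooth away from 0, then also*

$$\rho\, C(y)\le2\nabla^2F(y),\quad\text{all }y\ne0. \tag{4}$$

*Conversely, if $F$ is smooth away from 0 and (4) holds for some $\rho>0$, then $r\equiv\rho$ gives $\Delta=E[\rho^2C(y)-2\rho\nabla^2F(y)]\le0$.*

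*Proof.* Let $y=y_0+\tau\xi$ with $\tau>0$, and suppose for the moment that $EC(y)<\infty$. Since $g'WW^+x=1$, we have $|g|\ge|WW^+x|^{-1}$, so $W$ must have rank at least 3. We integrate by parts for fixed $W$, average over $W$, and integrate by parts again. For smooth $F$ this gives

$$E[\xi'\Sigma^{1/2}g]=\tau^{-1}E[(|\xi|^2-p)F(y)]=\tau E\nabla^2F(y). \tag{5}$$

The origin contributes nothing, because the derivatives of $F$ are homogeneous and $p\ge3$. Taking $\tau=1$ proves the converse assertion.

For the direct assertion, average $\Delta$ over $\Sigma^{-1/2}\theta\sim N(\mu y_0,(\mu^2\tau^2-1)I)$, with $\mu>1/\tau$. Marginally $\Sigma^{-1/2}x=\mu(y_0+\tau\xi)$, and the conditional mean of $\Sigma^{-1/2}(x-\theta)$ is $\xi/(\mu\tau)$. With $u$ and $g$ evaluated at $y=y_0+\tau\xi$, we obtain

$$E\big[r^2(\mu^2u)|g|^2-2\tau^{-1}r(\mu^2u)\,\xi'\Sigma^{1/2}g\big]\le0 .$$

By the Cauchy–Schwarz inequality, $E[r^2(\mu^2u)|g|^2]\le4\tau^{-2}\operatorname{tr}\Sigma$. Letting $\mu\to\infty$ shows that $\rho$ and $EC(y)$ are finite, and hence that $n\ge 3$. Dominated convergence and (5) now give $\rho EC(y)\le2E\nabla^2F(y)$. Let $\tau\to0$ and apply Fatou's lemma to get (4). ∎

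We shall use two standard facts, which also appear in [7]. If $V\sim\mathcal W_d(m,I)$ with $m\ge d\ge2$, and $v\ne0$ is fixed, then

$$\frac{|v|^2}{v'V^{-1}v}\sim\chi^2_{m-d+1},\qquad E\frac{v'V^{-2}v}{(v'V^{-1}v)^2}=\frac{m-1}{(m-d)|v|^2}. \tag{6}$$

The expectation is infinite when $m=d$.

For $2\le n\le p$, write $W=\Sigma^{1/2}ZZ'\Sigma^{1/2}$, where $Z:p\times n$ is standard normal. Put $G=Z'\Sigma Z$ and $T=G^{-1}Z'\Sigma$. Then

$$u=|Ty|^2,\qquad |g|^2=(Ty)'G^{-1}(Ty)/u^2. \tag{7}$$

Factor $Z=UV^{1/2}$, where $V=Z'Z\sim\mathcal W_n(p,I)$ is independent of $U$ and $U'U=I$. With $M=U'\Sigma U\ge KI$ and $v=M^{-1}U'\Sigma y$,

$$u=v'V^{-1}v,\qquad |g|^2=v'V^{-1}M^{-1}V^{-1}v/u^2 .$$

By (6), $C\equiv\infty$ when $n=p$. When $n<p$,

$$C(y)\le\frac{p-1}{K(p-n)}E|v|^{-2}=\frac{p-1}{K(p-n)(p-n+1)}E_W(1/u), \tag{8}$$

with equality if $\Sigma=KI$.

We now compute $F$ for $n<p$. Let $J$ be a random $n$-element subset of $\{1,\dots,p\}$, with probabilities proportional to $\sigma_J=\prod_{i\in J}\sigma_i$. Let $\pi_i=\Pr(i\in J)$ and $e_i=1-\pi_i$. For real $\ell$, put $t=\exp\ell$ and

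$$w_i=\frac{t\sigma_i}{1+t\sigma_i},\qquad P=\frac{t^n\sum_{|J|=n}\sigma_J}{\prod_i(1+t\sigma_i)},\qquad f_i=P\pi_i(1-w_i).$$

Write $w=\operatorname{diag}(w_i)$ and $f=\sum f_i$. A dot denotes $d/d\ell$, so that $\dot w_i=w_i(1-w_i)$ and $\dot P=(n-\sum w_i)P$.

Consider independent trials with success probabilities $w_i$. Then $f_i$ is $\dot w_i$ times the probability of exactly $n-1$ successes among the trials other than $i$. Thus $f$ is the derivative of the probability of at least $n$ successes, and $\int f\,d\ell=1$. These objects are familiar elsewhere. The law of $J$ is Hájek's rejective sampling design [10], $f$ is the density of the threshold in Rosén's Pareto sampling [13], and weights of the form $w_i$ occur in the limits of [3].

LEMMA 2. *Let $2\le n<p$, and let $\zeta\sim N(0,I_n)$ be independent of $Z$. For every nonnegative Borel function $\phi$ on $\mathbb R^p$ which is homogeneous of degree zero,*

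$$E\phi(T'\zeta)=\int_{-\infty}^\infty\sum_if_i\,E[\xi_i^2\phi(w\xi)]\,d\ell. \tag{9}$$

*Proof.* We have $T'\zeta=\Sigma ZG^{-1}\zeta$. Given $Z$, the direction $o$ of $G^{-1}\zeta$ has density $(\det G)|Go|^{-n}$ relative to the uniform law. By right rotational invariance of $Z$, we may replace $o$ by the first coordinate vector. Write $Z=(a,Z_2)$ and

$$A_1=a'\Sigma a,\qquad A_2=a'\Sigma^2a,\qquad \gamma=A_2^{-1/2}Z_2'\Sigma a .$$

Then $\gamma\sim N(0,I_{n-1})$ independently of $a$, and

$$E\phi(T'\zeta)=E\big[\phi(\Sigma a)\,(\det G)\,(A_1^2+A_2|\gamma|^2)^{-n/2}\big]. \tag{10}$$

The conditional mean $E[\det G\mid a,\gamma]$ is affine in $|\gamma|^2$. To see this, rotate the columns of $Z_2$ so that $\gamma$ has one nonzero entry, and recall that a Gram determinant is a quadratic form in each column. Let $\Pi=\operatorname{diag}(\pi_i)$. Apart from the common factor $(n-1)!\sum\sigma_J$, the Cauchy–Binet formula gives

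$$E[\det G\mid a]=a'\Pi a,\qquad E[\det G\mid a,\gamma=0]=A_1\,a'\Sigma\Pi a/A_2 .$$

For the second formula, note that $G$ is block diagonal when $\gamma=0$. The squared minor of $Z_2$ on a set $I$ of $n-1$ rows then has mean $(n-1)!\sum_{i\notin I}\sigma_i^2a_i^2/A_2$. These two values determine the affine function.

Integration by parts in $\gamma$ gives

$$E[(n-1-|\gamma|^2)(A_1^2+A_2|\gamma|^2)^{-n/2}]=nA_2E[|\gamma|^2(A_1^2+A_2|\gamma|^2)^{-n/2-1}].$$

Hence the weight attached to $a$ in (10) is proportional to

$$E_\gamma\Big[|\gamma|^2\Big\{\frac{a'\Pi a}{(A_1^2+A_2|\gamma|^2)^{n/2}}+\frac{nA_1\,a'\Sigma\Pi a}{(A_1^2+A_2|\gamma|^2)^{n/2+1}}\Big\}\Big].$$

Substitute $|\gamma|=s|a|$ and integrate out $|a|$. With $k=p-n+1$, the resulting density on the sphere $|a|=1$ is proportional to

$$k\,a'\Pi a\int_0^\infty\frac{s^n(1+s^2)^{-k/2-1}}{(A_1^2+A_2s^2)^{n/2}}ds+nA_1\,a'\Sigma\Pi a\int_0^\infty\frac{s^n(1+s^2)^{-k/2}}{(A_1^2+A_2s^2)^{n/2+1}}ds. \tag{11}$$

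Let $\kappa=A_1A_2^{-1/2}\in(0,1]$ and $\mathcal F(\alpha,\beta)={}_2F_1(\frac\alpha2,\frac\beta2;\frac{p+3}2;1-\kappa^2)$. The hypergeometric identities used next are in [12, Chapter 15]. Take $(1+s^2)^{-1}$ as the variable in (11). Euler's integral, together with Euler's transformation $\kappa\mathcal F(n+2,k+1)=\mathcal F(n+1,k)$, shows that (11) is proportional to

$$k\,a'\Pi a\,A_2^{-n/2}\mathcal F(n,k+1)+n\,a'\Sigma\Pi a\,A_2^{-(n+1)/2}\mathcal F(n+1,k). \tag{12}$$

For positive $\alpha,\beta$ with $\alpha+\beta=p+2$,

$$\int_0^\infty\frac{t^{\alpha-1}dt}{(1+2\kappa t+t^2)^{p/2+1}}=B(\alpha,\beta)\,{}_2F_1\big(\alpha,\beta;\tfrac{p+3}2;\tfrac{1-\kappa}2\big)=B(\alpha,\beta)\mathcal F(\alpha,\beta).$$

The first equality follows by expanding in powers of $1-\kappa$. The second is Gauss's quadratic transformation. Since $B(n,k+1)/B(n+1,k)=k/n$, expression (12) is proportional to

$$\int_0^\infty t^{n-1}\,\frac{a'\Pi(I+t\Sigma)a}{|(I+t\Sigma)a|^{p+2}}\,dt .$$

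For fixed $t$, the fraction is a constant multiple of the angular marginal of

$$a'\Pi(I+t\Sigma)a\,\exp\{-|(I+t\Sigma)a|^2/2\}\,da .$$

The substitution $\xi=(I+t\Sigma)a$ yields (9) up to a constant factor. Taking $\phi=1$ shows that this factor is 1. ∎

For a function $\Phi$ of $(w_1,\dots,w_p)$, with partial derivatives $\partial_i\Phi$, define

$$\mathcal L\Phi=\int\sum_if_i(\Phi+w_i\partial_i\Phi)\,d\ell=\int P\sum_ie_iw_i\{\Phi-(1-w_i)\partial_i\Phi\}\,d\ell. \tag{13}$$

The two integrands differ by $d(P\Phi)/d\ell$, so the integrals agree when $P\Phi$ vanishes at both ends.

Put $q=|wy|^2$. Apply (9) to $\phi(v)=\log(|v||y|/|v'y|)$, and use

$$E[\xi_i^2\log|\xi'v|]=\text{const}+\log|v|+v_i^2/|v|^2 .$$

We obtain the canonical form

$$F(y)=\text{const}+\mathcal L(\tfrac12\log q). \tag{14}$$

The ratios $w_i/w_j$ are bounded in $\ell$. Therefore $F$ is smooth away from 0, and (14) may be differentiated under the integral sign.

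Let $\Lambda(y)=\mathcal L(1/q)$. For $3\le n<p$, both forms of (13) apply to $1/q$, because $P/q=O(t^{n-2})$ as $t\to0$ and $P/q=O(t^{n-p})$ as $t\to\infty$.

LEMMA 3. *If $3\le n<p$, then $E_W(1/u)+\nabla^2F(y)\le(n-1)\Lambda(y)$.*

*Proof.* Apply Lemma 2 in dimension $p+1$, with $n+1$ degrees of freedom and covariance matrix $\operatorname{diag}(\sigma_0,\Sigma)$. Rotate the columns of the enlarged normal matrix so that its first row is $(\chi,0,\dots,0)$ and its remaining rows form $(\xi,Z)$. Here $\chi^2\sim\chi^2_{n+1}$, and $\chi,\xi,Z$ are independent. Mark the enlarged versions of $T$ and $G$ by an asterisk. Since $T^*$ computes weighted least squares coefficients, as $\sigma_0\to\infty$ we have

$$T^*\binom{\epsilon}{y}\to\binom{\epsilon/\chi}{T(y-\epsilon\xi/\chi)},\qquad (G^*)^{-1}\to\begin{pmatrix}0&0\\0&G^{-1}\end{pmatrix}. \tag{15}$$

On the right of (9), $w_0\to1$ and the weights tend pointwise to $(0,f_1,\dots,f_p)$. By Scheffé's lemma they also converge in $L^1$. So (9) passes to the limit for bounded continuous $\phi$, and hence as an identity between laws of directions. The argument which gave (14) now gives

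$$\tfrac12E\log\{\epsilon^2/\chi^2+|T(y-\epsilon\xi/\chi)|^2\}=\text{const}+\mathcal L(\tfrac12\log(\epsilon^2+q)).$$

Subtract the value at $\epsilon=0$, divide by $\epsilon^2/2$, and let $\epsilon\to0$. The right side tends to $\Lambda$ by dominated convergence. The left side equals

$$\frac2{\epsilon^2}E[F(y-\epsilon\xi/\chi)-F(y)]+\frac1{\epsilon^2}E\log\Big(1+\frac{\epsilon^2}{\chi^2|T(y-\epsilon\xi/\chi)|^2}\Big).$$

The vector $\xi/\chi$ has mean zero, covariance $I/(n-1)$, and density $O(|v|^{-p-n-1})$ at $v$. A neighborhood of the logarithmic singularity of $F$ therefore contributes $O(\epsilon^{n+1})$ to the first expectation. By Taylor's theorem the first term tends to $\nabla^2F/(n-1)$. By Fatou's lemma the second has lower limit at least $E_W(1/u)/(n-1)$. ∎

## 3. PROOF OF THEOREM 2

The constant $c$ of Theorem 2 satisfies $nc>1$ and $\varepsilon:=n-1-pc\ge0$. The main step is the following inequality.

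LEMMA 4. *Under the conditions of Theorem 2, $\nabla^2F(y)\ge(nc-1)\Lambda(y)$ for all $\Sigma$ and all $y\ne0$.*

*Proof.* We add a total derivative to the integrand and show that the result is nonnegative.

*The integrand.* Let $b_i=w_i^2y_i^2/q$, so that $\sum b_i=1$. For an array $(v_i)$ write

$$\langle v\rangle=\sum_ib_iv_i,\qquad [v]=\sum_i(1-b_i)v_i=\sum_kb_k\sum_{i\ne k}v_i .$$

Square brackets have only this meaning in the present proof, and products inside either kind of bracket are coordinatewise. Put $\mu_1=\langle w\rangle$, $\mu_2=\langle w^2\rangle$ and $S=\sum w_i^2$. If $v$ does not depend on $y$, differentiation gives

$$q\,\nabla^2\tfrac12\log q=S-2\mu_2,\qquad q\,\nabla^2\langle v\rangle=2\sum v_iw_i^2-2\langle v(S-4\mu_2+4w^2)\rangle. \tag{16}$$

By the second form of (13),

$$F=\text{const}+\int P\Big\{\tfrac12\log q\sum e_iw_i-\langle e(1-w)\rangle\Big\}d\ell,$$

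$$\Lambda=\int\frac Pq\Big\{\sum e_iw_i+2\langle e(1-w)\rangle\Big\}d\ell .$$

Hence $\nabla^2F-(nc-1)\Lambda=\int(P/q)R_0\,d\ell$, where, with $D=[w^2]+1-nc-\mu_2$,

$$R_0=\big[ew\{D-2w(1-w)\}\big]+\big\langle e\{(2-w)D+(1-w)(6w^2-4\mu_2)\}\big\rangle .$$

*The total derivative.* Let $\omega=c/3$ if $n\ge6$, and let $\omega=0.6,\ 0.6,\ 0.4$ for $n=3,4,5$ respectively. In every case $c/3\le\omega\le1-c$. Define

$$h(s)=1+c+cs-s^2+\omega(1-s),\qquad H=[ew(w+c)]+\langle e\,h(w)\rangle .$$

The function $PH/q$ vanishes at both ends of the line, and $\dot q=2(1-\mu_1)q$. We may therefore replace $R_0$ by

$$R=R_0+(n-2-[w]+\mu_1)H+\dot H .$$

Since $\dot b_i=2b_i(\mu_1-w_i)$,

$$\dot H=[ew(1-w)(2w+c)]+\big\langle e\{w(1-w)h'(w)+2(\mu_1-w)(h(w)-w^2-cw)\}\big\rangle .$$

Collecting terms, we find

$$\begin{aligned}R={}&R_1+\varepsilon[ew^2]+\sum_jb_j(1-w_j)\,[ew(1+w_j-w-c)]\\&+\sum_jb_je_j\Big\{[(2-w_j)w^2-h(w_j)w]+\sum_kb_k\Gamma(w_j,w_k)\Big\},\end{aligned} \tag{17}$$

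where

$$R_1=\sum_{i,l}(1-b_i)(1-b_l)\,e_iw_i(w_l-w_i)(w_l-c),$$

$$\begin{aligned}\Gamma(s,z)={}&(2-s)(1-nc-z^2)+(1-s)(6s^2-4z^2)+(n-2+z)h(s)\\&+s(1-s)h'(s)+2(z-s)(h(s)-s^2-cs).\end{aligned}$$

Substituting for $h$ gives $\Gamma(s,z)=\Gamma_0(s)+N(s,z)$, with

$$\Gamma_0(s)=n(1-c+2cs-s^2)-2c+(n-2)\omega(1-s),$$

$$N(s,z)=(z-s)\{3+3c+cs-6(s+z)+5sz+3\omega(1-s)\}.$$

For $0\le s,z\le1$, the function $N$ is concave in $z$, and

$$\begin{gathered}N(s,z)+N(z,s)=(3\omega-c)(s-z)^2\ge0,\\ N(s,1)=(1-s)\{3\omega(1-s)-(1-c)(3+s)\}\le0.\end{gathered} \tag{18}$$

*Reduction to two quadratics.* Exchanging $i$ and $j$ in the law of $J$ shows that

$$w_i(1-w_j)\Pr(i\notin J,\ j\in J)=w_j(1-w_i)\Pr(i\in J,\ j\notin J). \tag{19}$$

Thus $w_i\le w_l$ implies $e_i\ge e_l$. Also,

$$e_lw_l(1-w_i)-e_iw_i(1-w_l)=(w_l-w_i)\Pr(i,l\notin J).$$

The terms $(i,l)$ and $(l,i)$ of $R_1$ add up to $(1-b_i)(1-b_l)$ times

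$$(w_l-w_i)\big\{(1-c)w_iw_l(e_i-e_l)+c\big(e_lw_l(1-w_i)-e_iw_i(1-w_l)\big)\big\}.$$

This is nonnegative, so $R_1\ge0$.

For the other terms of (17), fix $j$ and write $s=w_j$. By (19),

$$(1-s)w_ie_i=(1-s)w_i\Pr(i,j\notin J)+s(1-w_i)\Pr(i\in J,\ j\notin J).$$

Use this in the third term of (17), and use $e_i\ge\Pr(i,j\notin J)$ in the second. The result is

$$R\ge\sum_{j,k}b_jb_k\,E\Big(1_{\{j\notin J\}}\Big\{\sum_{i\ne k,\ i\notin J}\psi_0(w_j,w_i)+\sum_{i\ne k,\ i\in J}\psi_1(w_j,w_i)+\Gamma(w_j,w_k)\Big\}\Big),$$

where the expectation is over $J$ and

$$\psi_0(s,v)=(1+\varepsilon)v^2-\{2c+\omega(1-s)\}v,$$

$$\psi_1(s,v)=2v^2-\{1+c+2s+\omega(1-s)\}v+s(1+s-c).$$

The minima of these over real $v$ are

$$m_0(s)=-\frac{\{2c+\omega(1-s)\}^2}{4(n-pc)},\qquad m_1(s)=s(1+s-c)-\frac{\{1+c+2s+\omega(1-s)\}^2}8 .$$

Define

$$S_0=nm_1+(p-n-1)m_0+\Gamma_0,\qquad S_1=(n-1)m_1+(p-n)m_0+\Gamma_0 .$$

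Since $J$ has $n$ elements,

$$\begin{aligned}R\ge{}&\sum_{j,k}b_jb_k\Pr(j,k\notin J)\{S_0(w_j)+N(w_j,w_k)\}\\&+\sum_{j,k}b_jb_k\Pr(j\notin J,\ k\in J)\{S_1(w_j)+N(w_j,w_k)\}.\end{aligned} \tag{20}$$

We claim that $R\ge0$ follows from

$$S_0(s)\ge0,\qquad S_1(s)+N(s,1)\ge0,\qquad 0\le s\le1. \tag{21}$$

The first sum in (20) is then nonnegative, by symmetry in $j,k$ and (18). For the second, note that (18) and (21) give $S_1\ge0$. By concavity, $S_1(s)+N(s,z)\ge0$ whenever $s\le z\le1$. Now take a pair $j\neq k$ with $w_j\le w_k$. The expression in braces for $(j,k)$ is nonnegative, and by (18) so is its sum with the expression for $(k,j)$. By (19), the probability attached to $(j,k)$ is at least that attached to $(k,j)$. The pair therefore contributes a nonnegative amount, which proves the claim.

*Verification of (21) for $n\ge6$.* The function

$$m_1(s)+1-c+2cs-s^2=1-c+(1+c)s-\tfrac18\{1+c+2s+\omega(1-s)\}^2$$

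is concave. Its smaller endpoint value is $\frac78-\frac43c-\frac29c^2$. Also $m_0\ge-\frac{49}{36}c^2$ and $(p-n)c\le(n-1)(1-c)$. Put

$$\lambda=\tfrac78-\tfrac43c-\tfrac29c^2-\tfrac{49}{36}c(1-c),$$

which exceeds $0.38$ for $c\le1/5$. Then $S_0\ge5\lambda-2c>0$, and

$$S_1(s)+N(s,1)\ge5\lambda-2+2s-cs^2+\tfrac43c(1-s)\ge5\lambda-2+\tfrac43c .$$

The last expression is decreasing for $0<c\le1/5$ and equals $7/40$ at $c=1/5$.

*Verification of (21) for $n=3,4,5$.* Here $c$ and $\omega$ do not depend on $p$, and $S_0,S_1$ decrease with $p$. It suffices to take $p=n(n-1)-1$. Expanding, and rounding each coefficient downward, gives the following lower bounds.

| $n$ | $p$ | $c$ | $\omega$ | $S_0(s)$ | $S_1(s)+N(s,1)$ |
|---|---|---|---|---|---|
| 3 | 5 | 0.340 | 0.6 | $0.17+1.67s-0.81s^2$ | $0.14-0.29s+0.83s^2$ |
| 4 | 11 | 0.255 | 0.6 | $0.40+2.89s-1.44s^2$ | $0.14+0.96s+0.28s^2$ |
| 5 | 19 | 0.204 | 0.4 | $1.27+3.48s-2.07s^2$ | $0.26+2.66s-0.79s^2$ |

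All six are positive for $0\le s\le1$. This proves Lemma 4. ∎

Lemmas 3 and 4 give $E_W(1/u)\le n(1-c)\Lambda$. By (8) and Lemma 4,

$$\rho_0K\,C(y)\le2(nc-1)\Lambda(y)\le2\nabla^2F(y).$$

Since $C>0$, part (i) of Theorem 2 follows from Lemma 1.

For part (ii), take $\Sigma=KI$. By rotational invariance $F=\log|y|+\text{const}$, so $\nabla^2F=(p-2)/|y|^2$. In (8) we have equality, with $v=U'y$ and $|v|^2/|y|^2\sim\mathrm{Beta}(n/2,(p-n)/2)$. Therefore

$$C(y)=\frac{(p-1)(p-2)}{K(p-n)(n-2)|y|^2},$$

and (4) is the asserted bound. ∎

## 4. THE CASE WHERE p ≥ n(n−1)

We first collect the other cases of Theorem 1.

- If $n>p$, then (6) gives $F=\log|y|+\text{const}$ and $C\le(n-1)/\{K(n-p)|y|^2\}$. Lemma 1 shows that $r\equiv2(p-2)(n-p)K/(n-1)$, which is Gleser's constant, gives a minimax estimator.
- If $n<p<n(n-1)$, Theorem 2 provides a minimax estimator.
- If $n=p$, then $C\equiv\infty$. Lemma 1 rules out this case, and also $n\le2$.

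It remains to consider $n\ge3$ and $p\ge n(n-1)$. Take

$$\Sigma=\operatorname{diag}(\sigma,K,\dots,K),\qquad y_*=(1,0,\dots,0)',$$

and let $\sigma\to\infty$. These matrices satisfy (1). By (14), (16) and the first form of (13),

$$\nabla^2F(y_*)=-1+\sum_{i\ge2}\int(f+2f_i-2f_1)\frac{w_i^2}{w_1^2}\,d\ell .$$

The ratios $w_i/w_1$ are at most 1, and $w_1\to1$. As in Lemma 3, the weights converge in $L^1$. In the limit, $f_1=0$ and $f_i=f/(p-1)$ for $i\ge2$. Under the limiting density $f$, the common value $w_2=\dots=w_p$ is distributed as the $(n-1)$th smallest of $p-1$ independent uniform variables. Its second moment is $n(n-1)/\{p(p+1)\}$. Hence

$$\lim_{\sigma\to\infty}\nabla^2F(y_*)=-1+(p+1)\frac{n(n-1)}{p(p+1)}=\frac{n(n-1)}p-1\le0. \tag{22}$$

Next apply (15) with $(n-1,p-1)$ in place of $(n,p)$, and with $\epsilon=1$, $y=0$. By (7), the value of $|g|^2$ at $y_*$ converges to an almost surely positive limit. Fatou's lemma gives $\liminf C(y_*)>0$. Together with (22), this shows that for every $\rho>0$ the necessary condition (4) fails for all large $\sigma$. Thus no estimator satisfying (2) and (3) is minimax, and Theorem 1 is proved. ∎

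An informal reading of (14) explains the order of the threshold. At a typical value of $\ell$ the weights $w_i$ add up to about $n$. One very large root of $\Sigma$ takes weight 1, and each of the others takes about $n/p$. By (16), $\frac12\log q$ is subharmonic along the first axis only if the squares of the other weights add up to at least 1. Their sum is about $n^2/p$.

The negative half of Theorem 1 concerns the family (2)–(3), and is not a statement about the admissibility of $x$ among all estimators. For $n<p$, the positive half has been proved with constant $r$. Lemma 1 shows that $r\equiv\sup r$ gives a minimax estimator whenever $r$ does. We have not determined whether the converse holds when $W$ is singular.
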